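\documentclass[journal,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ri}{ri}

\begin{document}

\title{$O(1/\epsilon)$ Convergence Time in Repeated Stochastic Games\\ with Piecewise Smooth Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a finite repeated game driven by i.i.d.\ events with unknown probabilities. A manager suggests actions to maximize a concave fairness function of time average expected utilities, subject to coarse correlated equilibrium constraints. Neely's Lyapunov algorithm reaches accuracy $\epsilon$ in $O(1/\epsilon^3)$ slots, and later general methods need $O(1/\epsilon^2)$. An algorithm with convergence time $O(1/\epsilon)$ is given for fairness functions that are smooth on finitely many polyhedral pieces, such as max-min fairness. The result holds for every game and every event distribution, with a constant that depends on the instance. It needs no Slater, uniqueness, or nondegeneracy condition, and its order in $\epsilon$ is optimal. The algorithm also has explicit distribution-free error bounds of order $(\log t)/\sqrt t$, which cover players who deviate using the entire history. A second algorithm allows any continuous concave fairness function. Its distribution of play is an exact equilibrium on every slot, and its fairness gap is $O(1/t)$ for almost every event distribution. The exceptional distributions cannot be removed if exactness is required. Both algorithms use much more computation per slot than the Lyapunov algorithm.
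\end{abstract}

\section{Introduction}

Suppose a game manager advises $N$ players on slots $t\in\{0,1,2,\ldots\}$. On each slot, nature draws an event vector $\omega(t)=(\omega_0(t),\ldots,\omega_N(t))$ from an unknown distribution $\pi$, independently of the past. Player $i$ sees $\omega_i(t)$. The manager sees the whole vector and suggests one action to each player. Utilities depend on the event and on all of the actions. A player may opt out, in which case she receives no suggestions. If nobody gains by opting out, the suggestions form a \emph{coarse correlated equilibrium} (CCE) \cite{mv,neely}.

The manager seeks the CCE that maximizes a concave \emph{fairness function} $\phi$ of the time average expected utilities. Typical choices, with positive constants $w_i$ and $c$, are:
\begin{equation}\label{eq:examples}
\phi(u)=\sum_{i=1}^N w_i\log(1+u_i),\qquad \phi(u)=\min[u_1,\ldots,u_N,c].
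\end{equation}
The \emph{convergence time} is the number of slots after which the fairness gap and the constraint violation both stay below $\epsilon$.

This problem is due to Neely \cite{neely}. Theorem 1 of that paper analyzes a drift-plus-penalty algorithm whose parameter is tuned to $\epsilon$. The resulting convergence time is $O(1/\epsilon^3)$, or $O(1/\epsilon^2)$ under a Slater condition. The guarantee protects against deviations to a fixed strategy. Whether a player who knows the algorithm can profit from a time-varying deviation is left open there.

\subsection{Contributions and related work}

This paper gives two algorithms. Neither uses $\pi$, $\epsilon$, or a time horizon. All action and event sets are finite.
\begin{itemize}
\item Theorem \ref{thm:main} treats piecewise smooth $\phi$, a class that includes \eqref{eq:examples}. For \emph{every} $\pi$, the gap and the violation are at most $C/t$, where $C$ depends on the game, $\phi$, and $\pi$. They also obey bounds of order $(\log t)/\sqrt t$ whose constants are explicit, polynomial, and free of $\pi$. A bound of the latter type holds for arbitrary history-dependent deviations, so the algorithm does not have the vulnerability raised in \cite{neely}.
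\item Theorem \ref{thm:exact} treats every continuous concave $\phi$. The violation is \emph{zero at all times}. The gap is $O(1/\sqrt t)$ for every $\pi$ and $O(1/t)$ for almost every $\pi$.
\item Theorem \ref{thm:converse} shows, in one small game, that the order $1/t$ is optimal, that $C$ must depend on $\pi$, and that ``almost every'' cannot be replaced by ``every'' in Theorem \ref{thm:exact}.
\end{itemize}

Convergence time $O(1/\epsilon^2)$ is known for drift-plus-penalty when a Lagrange multiplier exists \cite{simple}, and for Lipschitz objectives by the method of Agrawal and Devanur \cite{ad}. Faster rates have needed more structure. The closest result is by Supittayapornpong and Neely \cite{sn}. They obtain $O(1/\epsilon)$ if the multiplier is unique, the dual function is locally polyhedral, and averaging starts after a transient phase. In a non-polyhedral case they obtain $O(1/\epsilon^{1.5})$. For smooth objectives without time average constraints, error $O((\log t)/t)$ is achievable \cite{run}. That logarithm is necessary for an infinite, curved decision set \cite{converse}. Theorem \ref{thm:main} shows that finite games avoid it.

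Bounded regret results in resource allocation are also related. Wei, Xu, and Yu \cite{wxy} treat a linear matching objective with unknown arrival rates under a general position condition. Degenerate instances are treated in \cite{bw,bx} for a known distribution and horizon; see \cite{lz} for recent work on unknown distributions. The benchmark in \cite{bw,bx} is the hindsight optimum. At a degenerate distribution, this can lie $\Theta(1/\sqrt t)$ below the benchmark of \cite{neely} that is used here. In Bayesian persuasion with an unknown prior, Zu, Iyer, and Xu \cite{zix} obtain average regret $O(\sqrt{(\log t)/t})$ with recommendations that are obedient with high probability.

Several ingredients below are borrowed. Hiding the current event among samples and solving the empirical problem is the method of Dughmi and Xu \cite{dx}, and a similar device appears in \cite{krtv}. Rounding to a nearby face resembles the thresholding of \cite{bw} and Hodges' superefficient estimator \cite{vdv}. Greedy correction of a running average resembles herding \cite{cws}. The new steps are to identify a minimal optimal face of the equilibrium polytope, to correct the running average within that face, and to pass the remaining sampling noise through a linear map, so that it cancels in expectation.

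\section{Stochastic games}

\subsection{Plans and equilibrium}

There are $N\ge2$ players. Events lie in the finite set $\Omega=\Omega_0\times\cdots\times\Omega_N$, and action vectors lie in the finite set $\cA=\cA_1\times\cdots\times\cA_N$. Utilities $\hat u_i(\alpha,\omega)$ are scaled to lie in $[0,1]$. The function $\phi$ is continuous and concave on $[0,1]^N$, and $D>0$ is a constant with $\max\phi-\min\phi\le D$. The manager knows $\phi$ and the utility functions.

Call $\phi$ \emph{piecewise smooth} if $[0,1]^N$ is a finite union of polytopes, called \emph{pieces}, on each of which $\phi$ agrees with a function that is $C^2$ on a neighborhood of that piece. Such a function is Lipschitz. Whenever $\phi$ is Lipschitz, $L$ denotes its constant for the norm $\|\cdot\|_\infty$.

A \emph{plan} is a probability mass function (pmf) $\mu$ on $\Omega\times\cA$. Let $M\mu$ be its marginal on $\Omega$, let $U\mu$ be its vector of expected utilities, and put $f(\mu)=\phi(U\mu)$. The maps $M$ and $U$ are linear. A \emph{policy} is a conditional pmf $X[\alpha|\omega]$, and $qX$ denotes the vector with entries $q[\omega]X[\alpha|\omega]$.

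For a player $i$ and a pure strategy $b:\Omega_i\to\cA_i$, the gain from deviating is:
\[
c_{i,b}(\omega,\alpha)=\hat u_i\big((b(\omega_i),\alpha_{\overline i}),\omega\big)-\hat u_i(\alpha,\omega),
\]
where $\alpha_{\overline i}$ lists the actions of the others. Let $\cC_i$ consist of these functions and the zero function. Define:
\[
R_i(\mu)=\max_{c\in\cC_i}\ip{c}{\mu},\qquad R(\mu)=\max_iR_i(\mu),\qquad \cP=\{\text{plans }\mu:R(\mu)=0\}.
\]
On arbitrary real vectors, $R_i$ and $R$ are convex, subadditive, and at most the $\ell_1$ norm. A policy $X$ is a CCE exactly when $\pi X\in\cP$ \cite[Lemma 4]{neely}. The polytope $\cP$ does not depend on $\pi$.

For a polytope $\Gamma\subseteq\cP$, a pmf $q$ on $\Omega$, and $\gamma\ge0$, define:
\begin{align*}
F_\Gamma(q)&=\max\{f(\mu):\mu\in\Gamma,\ M\mu=q\},\\
F^\gamma(q)&=\max\{f(\mu):\mu\text{ is a plan},\ R(\mu)\le\gamma,\ M\mu=q\},
\end{align*}
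with $\max\emptyset=-\infty$. Both are concave in $q$. Write $F=F_\cP$. The optimal fairness is $\phi^*=F(\pi)$. A plan $\mu\in\cP$ is \emph{optimal} if $M\mu=\pi$ and $f(\mu)=\phi^*$.

For each $\omega$, let $X^0[\cdot|\omega]$ be a mixed Nash equilibrium of the static game with utilities $\hat u_i(\cdot,\omega)$. Then $qX^0\in\cP$ for every pmf $q$, so $F$ is always finite.

\subsection{Performance measures}

Let $\alpha(t)$ be the suggested action vector, and let $\mu(t)$ be the law of $(\omega(t),\alpha(t))$. For $t\ge1$ define:
\[
\overline\mu(t)=\frac1t\sum_{\tau=0}^{t-1}\mu(\tau),\qquad \gap(t)=\phi^*-f(\overline\mu(t)),\qquad \viol(t)=R(\overline\mu(t)).
\]
Thus $U\overline\mu(t)$ is the vector of time average expected utilities studied in \cite{neely}.

Let $\cH(t)$ be the history before slot $t$, including the manager's past private randomness. Let $\lambda(t)$ be the conditional law of $(\omega(t),\alpha(t))$ given $\cH(t)$, and define:
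\[
\dev_i(t)=\frac1t\sum_{\tau=0}^{t-1}\E[R_i(\lambda(\tau))].
\]
Suppose player $i$ opts out, knows $\pi$ and the algorithm, and acts on the basis of $\omega_i(\tau)$, $\cH(\tau)$, and her own randomness. The suggestions in this paper never depend on the actions actually taken, so the other players are unaffected. Given $\cH(\tau)$, her choice is a mixture of pure strategies. Hence $\dev_i(t)$ bounds her time average expected gain. By convexity, $\viol(t)\le\max_i\dev_i(t)$.

\subsection{Optimizing over a sample}

Let $\pi_{min}$ be the smallest positive entry of $\pi$. With natural logarithms, define:
\[
d_i=1+|\Omega_i|\log|\cA_i|,\qquad d=\log(3N)+\max_id_i.
\]
Note that $\log|\cC_i|\le d_i$. A standard maximal inequality is used several times: If $\E[e^{xZ_j}]\le e^{x^2v/2}$ for all $x\ge0$ and $j\in\{1,\ldots,n\}$, then:
\begin{equation}\label{eq:max}
\E[\max_jZ_j]\le\sqrt{2v\log n}.
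\end{equation}
By Hoeffding's lemma, one can take $v=1/m$ for an average of $m$ martingale differences whose conditional ranges have length at most 2.

\begin{lem}\label{lem:sample}
Let $q$ be the empirical pmf of $m$ independent samples from $\pi$.

(a) With $A=D\sqrt{2\log|\Omega|/\pi_{min}}$ one has:
\begin{equation}\label{eq:A}
\E[F(q)]\ge\phi^*-A/\sqrt m.
\end{equation}
If $\phi$ is Lipschitz, the following also hold.

(b) There is a constant $H$, determined by the utility functions, such that $F^\gamma\le F+LH\gamma$ for all $\gamma\ge0$. Further, \eqref{eq:A} holds with $A=L(1+H)\sqrt{2d}$.

(c) If some policy $X'$ has $\ip{c_{i,b}}{\pi X'}\le-\kappa<0$ for all $i,b$, then \eqref{eq:A} holds with $A=(L+D/\kappa)\sqrt{2d}$.

(d) For all $\gamma\ge0$, $\E[F^\gamma(q)]\ge\phi^*-L\sqrt{2d/m}-De^{d-m\gamma^2/2}$.
\end{lem}

\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\section{Online optimization by resampling}

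\subsection{The algorithm}

\emph{Frame} $k$ consists of the slots $2^k\le t<2^{k+1}$. For $k\ge2$ put $m_k=2^{k-2}$. The algorithm calls a deterministic \emph{rule}. The inputs of the rule are $k$, a plan $s$, and a pmf $q$ on $\Omega$. Its outputs are two plans $g_k(s,q)$ and $h_k(s,q)$, with $Mh_k(s,q)=q$. The first is used for bookkeeping and the second for choosing actions.

On each slot the manager records plans $g(t)$ and $h(t)$. Define:
\[
s(t)=\frac1t\sum_{\tau=0}^{t-1}g(\tau),\qquad s_k=s(2^k).
\]
On slots $t\le3$ the manager uses policy $X^0$ and records $g(t)=h(t)=q^0X^0$, where $q^0$ is the point mass at $\omega(0)$. On a slot $t$ of frame $k\ge2$, with $m=m_k$, it does the following.
\begin{itemize}
\item \emph{Shuffle:} Arrange the $2m$ events of frame $k-1$ in a fresh, uniformly random order $w_1,\ldots,w_{2m}$. For $\omega\in\Omega$, let $q_\omega$ be the empirical pmf of $(w_1,\ldots,w_{m-1},\omega)$.
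\item \emph{Suggest:} Observe $\omega(t)$ and draw $\alpha(t)$ from $X[\cdot|\omega(t)]$, where:
\[
X[\alpha|\omega]=\frac{h_k(s_k,q_\omega)[\omega,\alpha]}{q_\omega[\omega]}.
\]
\item \emph{Record:} Let $q(t)$ be the empirical pmf of $(w_1,\ldots,w_m)$. Set $g(t)=g_k(s_k,q(t))$ and $h(t)=h_k(s_k,q(t))$.
\end{itemize}

Two rules are given next, with ties broken in any fixed way. Each has a \emph{target} $\Phi_k(q)$, and its output $g=g_k(s,q)$ always satisfies:
\begin{equation}\label{eq:progress}
2f\Big(\frac{s+g}{2}\Big)\ge f(s)+\Phi_k(q).
\end{equation}
Below, $\|\cdot\|$ is the Euclidean norm, $\aff$ is the affine hull, and $\ri$ is the relative interior.

\subsection{The projected rule}

Assume $\phi$ is piecewise smooth. For each piece $Q$, form the polytope $\{\mu\in\cP:U\mu\in Q\}$. List all nonempty faces of these polytopes, including the polytopes themselves, in a fixed order of nondecreasing dimension. Define:
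\[
\gamma_k=\sqrt{2(d+k)/m_k},\qquad \delta_k=k/\sqrt{m_k},\qquad \Phi_k(q)=F^{\gamma_k}(q)-D\delta_k.
\]
\begin{enumerate}
\item Let $\Gamma$ be the first listed face that contains a plan $\mu$ with $\|M\mu-q\|\le\delta_k$ and $f(\mu)\ge\Phi_k(q)$.
\item Let $q'$ be the orthogonal projection of $q$ onto $\aff(M\Gamma)$. For each $\omega$, let $a_\Gamma(\omega)$ be the first action vector $\alpha$ for which coordinate $(\omega,\alpha)$ is not identically zero on $\Gamma$ (or a default action vector if there is none). Let $\chi$ have entry $q[\omega]-q'[\omega]$ at each coordinate $(\omega,a_\Gamma(\omega))$, and zero elsewhere.
\item Choose $g$ to maximize $f((s+g)/2)$ subject to $g\in\Gamma$, $Mg=q'$, and $g+\chi\ge0$. Put $h=g+\chi$.
\item Return $(g,h)$ if steps 1 and 3 are feasible, $\|\chi\|_1\le\delta_k$, and \eqref{eq:progress} holds. Otherwise, return a plan that attains $F^{\gamma_k}(q)$ as both $g$ and $h$.
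\end{enumerate}
The fallback in step 4 satisfies \eqref{eq:progress} by concavity. In both cases $h$ is a plan with marginal $q$, and:
\begin{equation}\label{eq:safe}
\|h-g\|_1\le\delta_k,\qquad R(h)\le\max[\delta_k,\gamma_k]\le(\sqrt{2d}+k)/\sqrt{m_k}.
\end{equation}

\subsection{The exact rule}

Here $\phi$ is any continuous concave function, and $\Phi_k(q)=F(q)-D/\sqrt{m_k}$. Write the inequalities that define $\cP$, including nonnegativity, as $\ip{c_j}{\mu}\le0$ for $j\in\{1,\ldots,J\}$.
\begin{enumerate}
\item Start with $\Gamma=\cP$. For $j=1,\ldots,J$, form $\Gamma'=\{\mu\in\Gamma:\ip{c_j}{\mu}=0\}$, and replace $\Gamma$ by $\Gamma'$ if $F_{\Gamma'}(q)\ge\Phi_k(q)$.
\item Choose $g$ to maximize $f((s+g)/2)$ subject to $g\in\Gamma$ and $Mg=q$. Put $h=g$.
\end{enumerate}
The final face has $F_\Gamma(q)\ge\Phi_k(q)$, so \eqref{eq:progress} holds by concavity. Under this rule, $h=g\in\cP$.

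\subsection{Properties of the algorithm}

\begin{lem}\label{lem:exchange}
Under any rule, $\mu(t)=\E[h(t)]$ for all $t$. Further, if $t$ is in frame $k\ge2$, then:

(a) Given $s_k$, $q(t)$ is distributed as the empirical pmf of $m_k$ independent samples from $\pi$.

(b) For every nonempty finite set $\cB$ of functions from $\Omega\times\cA$ to $[-1,1]$:
\[
\E\Big[\max_{c\in\cB}\big\langle c,\lambda(t)-\E[h(t)|\cH(t)]\big\rangle\Big]\le\sqrt{2\log|\cB|/m_k}.
\]
\end{lem}

\begin{IEEEproof}
For $t\le3$, both $\mu(t)$ and $\E[h(t)]$ equal $\pi X^0$. Now fix $t$ in frame $k\ge2$ and put $m=m_k$. By induction, $s_k$ is determined by the events before slot $2^{k-1}$ and the shuffles before frame $k$. Hence, given $s_k$, the variables $w_1,\ldots,w_{2m},\omega(t)$ are i.i.d.\ with law $\pi$. This proves (a).

The next observation is the one used in \cite{dx}. Let $(v_1,\ldots,v_m)$ be exchangeable with empirical pmf $q$. Let $G$ be a fixed plan-valued map with $MG(q)=q$, and draw $\alpha$ from $G(q)[v_m,\cdot]/q[v_m]$. Given $q$, the variable $v_m$ has law $q$. Therefore $(v_m,\alpha)$ has law $\E[G(q)]$.

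Apply this to $(w_1,\ldots,w_{m-1},\omega(t))$, given $s_k$. This sequence has the same conditional law as $(w_1,\ldots,w_m)$, so $\mu(t)=\E[h(t)]$.

Next apply it to $(w_1,\ldots,w_m)$, given $\cH(t)$. Let $z$ be the empirical pmf of $w_m,\ldots,w_{2m}$. Given $\cH(t)$ and $w_1,\ldots,w_{m-1}$, the variable $w_m$ has law $z$. Thus $\E[h(t)|\cH(t)]=\E[zX|\cH(t)]$, whereas $\lambda(t)=\E[\pi X|\cH(t)]$. By Jensen's inequality, the left side of (b) is at most:
\[
\E\big[\max_{c\in\cB}\ip{c}{(\pi-z)X}\big].
\]
Now condition only on $s_k$ and $w_1,\ldots,w_{m-1}$. This fixes $X$, and $z$ is then the empirical pmf of $m+1$ independent samples from $\pi$. Inequality \eqref{eq:max} proves (b).
\end{IEEEproof}

Two elementary facts are needed. For $\tau$ in frame $k\ge2$, and for $t\ge1$:
\begin{equation}\label{eq:sum}
\frac1{\sqrt{m_k}}\le\sqrt{\frac8{\tau+1}},\qquad \frac1t\sum_{\tau=0}^{t-1}\sqrt{\frac8{\tau+1}}\le\sqrt{\frac{32}t}.
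\end{equation}
For $2^k\le t\le2^{k+1}$, the plan $s(t)$ is the convex combination given by:
\begin{equation}\label{eq:mix}
t\,s(t)=(2^{k+1}-t)s_k+2\sum_{\tau=2^k}^{t-1}\frac{s_k+g(\tau)}2.
\end{equation}

\begin{lem}\label{lem:uniform}
Fix $t\ge1$. Under either rule:
\begin{equation}\label{eq:dev}
\dev_i(t)\le8\sqrt{d_i/t}+\frac1t\sum_{\tau=0}^{t-1}\E[R(h(\tau))].
\end{equation}
Suppose also that $B\ge D$, and that $\E[\Phi_k(q(\tau))]\ge\phi^*-B/\sqrt{m_k}$ whenever $\tau<t$ is in a frame $k\ge2$. Then:
\begin{equation}\label{eq:fs}
\E[f(s(t))]\ge\phi^*-B\sqrt{32/t}.
\end{equation}
\end{lem}

\begin{IEEEproof}
For $\tau\le3$ one has $R_i(\lambda(\tau))=0$. For later slots, subadditivity, convexity, and Lemma \ref{lem:exchange}b with $\cB=\cC_i$ give $\E[R_i(\lambda(\tau))]\le\E[R(h(\tau))]+\sqrt{2d_i/m_k}$. Averaging with \eqref{eq:sum} gives \eqref{eq:dev}.

By \eqref{eq:mix}, concavity, and \eqref{eq:progress}, for $k\ge2$ and $2^k\le t\le2^{k+1}$:
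\[
tf(s(t))\ge2^kf(s_k)+\sum_{\tau=2^k}^{t-1}\Phi_k(q(\tau)).
\]
Iterate this down to $s_2$. Each slot $\tau\le3$ contributes $f(s_2)\ge\phi^*-B\sqrt{8/(\tau+1)}$, which also covers $t\le4$. Taking expectations and using \eqref{eq:sum} gives \eqref{eq:fs}.
\end{IEEEproof}

\section{Performance analysis}

Fix $\pi$. Constants in $O(\cdot)$ notation may depend on the game, $\phi$, and $\pi$, but not on time.

\subsection{Correction within a face}

Call a polytope $\Gamma\subseteq\cP$ \emph{regular} if it has these two properties:
\begin{itemize}
\item (R1) The set $\Gamma^*$ of optimal plans in $\Gamma$ is nonempty and lies in $\ri\Gamma$.
\item (R2) There are a vector $v$ and a constant $C_0\ge0$ such that, for all $p\in\aff(M\Gamma)$ close enough to $\pi$:
\[
F_\Gamma(p)\ge\phi^*+\ip{v}{p-\pi}-C_0\|p-\pi\|^2.
\]
\end{itemize}
For such $\Gamma$, define the following bounded convex function of a plan:
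\[
\psi(\mu)=\phi^*+\ip{v}{M\mu-\pi}-f(\mu).
\]
Since $M\overline\mu(t)=\pi$, one has $\gap(t)=\psi(\overline\mu(t))$. Averaging $s$ with an optimal plan only guarantees that $\psi(s)$ is halved. That would let a constant amount of cumulative error build up in every frame, and would give rate $(\log t)/t$. The next lemma gives a factor strictly below one half.

\begin{lem}\label{lem:contract}
Let $\Gamma$ be regular. There are constants $\rho\in(0,1)$, $r>0$, $C_1$, and a compact set $K\subseteq\ri\Gamma$ with the following property. Let $s=(1-\beta)\sigma+\beta\xi$, where $\sigma\in\Gamma$, $\xi$ is any plan, and $\beta\in[0,1]$. Let $q'\in\aff(M\Gamma)$ satisfy $\|q'-\pi\|\le r$. Then some $g'\in K$ has $Mg'=q'$ and:
\[
\psi\Big(\frac{s+g'}2\Big)\le\frac{1-\rho}2\psi(s)+C_1\big(\beta+\|q'-\pi\|^2+\|Ms-\pi\|^2\big).
\]
\end{lem}

\begin{IEEEproof}
The set $\Gamma^*$ is compact. By (R1), there is an $a>0$ such that the set $K$ of points of $\aff\Gamma$ within distance $a$ of $\Gamma^*$ lies in $\ri\Gamma$.

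For $p$ as in (R2), let $\mu_p$ attain $F_\Gamma(p)$, so that $\psi(\mu_p)\le C_0\|p-\pi\|^2$. As $p\to\pi$, every limit point of $\mu_p$ is in $\Gamma^*$. Choose $r>0$ so that, for all $p\in\aff(M\Gamma)$ with $\|p-\pi\|\le2r$, (R2) applies and $\mu_p$ is within $a/2$ of $\Gamma^*$. Define:
\[
\rho=\min[r/2,\ a/4,\ 1/2],\qquad \rho'=\rho(1-\beta),\qquad p=\frac{q'+\rho'M\sigma}{1+\rho'},\qquad g'=\mu_p+\rho'(\mu_p-\sigma).
\]
Any two pmfs are within distance 2. Hence $p\in\aff(M\Gamma)$ has $\|p-\pi\|\le r+2\rho\le2r$, so $\mu_p$ is defined. The point $g'\in\aff\Gamma$ is within $a/2+2\rho\le a$ of $\Gamma^*$, so $g'\in K$. The choice of $p$ gives $Mg'=q'$.

The identity $(1-\beta)(M\sigma-\pi)=(Ms-\pi)-\beta(M\xi-\pi)$ shows that:
\begin{equation}\label{eq:p}
\|p-\pi\|\le\|q'-\pi\|+\|Ms-\pi\|+2\beta.
\end{equation}
Finally:
\[
\frac{s+g'}2=\frac{1-\rho}2s+\frac{\rho\beta}2\xi+\frac{1+\rho'}2\mu_p,
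\]
and the three weights are nonnegative and sum to 1. Apply convexity of $\psi$. The result follows from boundedness of $\psi(\xi)$, the bound on $\psi(\mu_p)$, inequality \eqref{eq:p}, and $\beta^2\le\beta$.
\end{IEEEproof}

\subsection{Locking onto a face}

Let $S$ be the support of $\pi$, and let $\Delta$ be the set of pmfs that vanish outside $S$. Put $r_k=k^{2/3}/\sqrt{m_k}$. Call $q$ \emph{typical} in frame $k$ if $q\in\Delta$ and $\|q-\pi\|\le r_k$. Lemma \ref{lem:exchange}a and Hoeffding's inequality give, for $t$ in frame $k\ge2$:
\begin{equation}\label{eq:typical}
\E\|q(t)-\pi\|^2\le1/m_k,\qquad Pr[q(t)\text{ is not typical}]\le\eta_k,
\end{equation}
where $\eta_k=2|\Omega|\exp(-2k^{4/3}/|\Omega|)$. This decays faster than every power of $2^{-k}$. In particular, $\sum_k2^k\eta_k<\infty$.

Let $\Pi$ be the orthogonal projection onto $\aff(M\Gamma)$. A rule \emph{locks onto} $\Gamma$ if there is a linear map $Y$ with the following property. For every compact $K\subseteq\ri\Gamma$ there is a $k_0$ such that, for all $k\ge k_0$, all plans $s$, and all typical $q$, the outputs $g,h$ satisfy:
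\begin{itemize}
\item (L1) $g\in\Gamma$, $Mg=\Pi q$, and $h-g=Y(q-\pi)$.
\item (L2) $f((s+g)/2)\ge f((s+g')/2)$ for every $g'\in K$ with $Mg'=\Pi q$.
\end{itemize}

\begin{lem}\label{lem:lock}
(a) If $\phi$ is piecewise smooth, then for every $\pi$ the projected rule locks onto a regular polytope.

(b) If $\phi$ is continuous and concave, then for every nonempty $S\subseteq\Omega$ and Lebesgue almost every $\pi$ with support $S$, the exact rule locks onto a regular polytope.
\end{lem}

\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\begin{lem}\label{lem:fast}
Suppose the rule locks onto a regular polytope $\Gamma$. Then $R(\mu(t))=O(\eta_k)$ for $t$ in frame $k$. Further, there is a constant $C_2$ such that for all $t\ge1$:
\[
\|\overline\mu(t)-\E[s(t)]\|_1\le C_2/t,\qquad \psi(\E[s(t)])\le C_2/t.
\]
\end{lem}

\begin{IEEEproof}
Take $\rho,r,K$ from Lemma \ref{lem:contract}. Consider frames $k\ge k_0$ with $r_k\le r$. The finitely many other frames affect only the constants. Let $\tau$ be a slot of frame $k$.

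\emph{Step 1 (the noise cancels).} The vectors $h(\tau)-g(\tau)$ and $Y(q(\tau)-\pi)$ are bounded, and they agree when $q(\tau)$ is typical. The second has mean zero. Since $\mu(\tau)=\E[h(\tau)]$:
\[
\|\mu(\tau)-\E[g(\tau)]\|_1=O(\eta_k).
\]
These errors are summable over all slots, which gives the bound on $\overline\mu(t)-\E[s(t)]$. Also, $g(\tau)\in\Gamma\subseteq\cP$ with probability at least $1-\eta_k$. Hence $R(\mu(\tau))=O(\eta_k)$.

\emph{Step 2 (the average stays near the face).} Let $\beta_k$ be the fraction of slots before $2^k$ on which the recorded plan $g$ lies outside $\Gamma$. Then $s_k$ has the form in Lemma \ref{lem:contract} with $\beta=\beta_k$. Since $\sum_j2^j\eta_j<\infty$, one has $\E[\beta_k]=O(2^{-k})$.

Because $\pi\in M\Gamma$, one has $\|\Pi q-\pi\|\le\|q-\pi\|$. So (L1) and \eqref{eq:typical} give $\E\|Mg(\tau)-\pi\|^2=O(2^{-k})$. By Minkowski's inequality:
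\[
\big(\E\|Ms_k-\pi\|^2\big)^{1/2}\le2^{-k}\Big(O(1)+\sum_{j<k}2^jO(2^{-j/2})\Big)=O(2^{-k/2}).
\]

\emph{Step 3 (contraction).} Suppose $q(\tau)$ is typical, and take $g'$ from Lemma \ref{lem:contract} with $s=s_k$ and $q'=\Pi q(\tau)$. The plans $g(\tau)$ and $g'$ have the same marginal. Thus (L2) shows that the bound of Lemma \ref{lem:contract} also holds with $g(\tau)$ in place of $g'$. Atypical outcomes contribute $O(\eta_k)$ in expectation because $\psi$ is bounded. With Step 2, this gives:
\[
\E\Big[\psi\Big(\frac{s_k+g(\tau)}2\Big)\Big]\le\frac{1-\rho}2\E[\psi(s_k)]+O(2^{-k}).
\]
Put $x_k=2^k\E[\psi(s_k)]$. Applying convexity of $\psi$ to \eqref{eq:mix} yields, for $2^k\le t\le2^{k+1}$:
\begin{equation}\label{eq:rec}
t\,\E[\psi(s(t))]\le\Big(1-\rho\,\frac{t-2^k}{2^k}\Big)x_k+O(1).
\end{equation}
The case $t=2^{k+1}$ is $x_{k+1}\le(1-\rho)x_k+O(1)$, so $x_k$ is bounded above. Then \eqref{eq:rec} bounds $t\,\E[\psi(s(t))]$ above for all $t$. Jensen's inequality completes the proof.
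\end{IEEEproof}

\subsection{Main results}

\begin{thm}\label{thm:main}
Suppose $\phi$ is concave and piecewise smooth, and the projected rule is used. For every event distribution $\pi$:

(a) There is a constant $C$, depending on the game, $\phi$, and $\pi$, such that for all $t\ge1$:
\[
\gap(t)\le C/t,\qquad \viol(t)\le C/t.
\]
Further, the single-slot violation $R(\mu(t))$ decays faster than every power of $1/t$.

(b) For all $t\ge1$:
\begin{align*}
\gap(t)&\le\frac{8L\sqrt d+6(D+L)\log_2(2t)}{\sqrt t},\\
\viol(t)\le\max_i\dev_i(t)&\le\frac{16\sqrt d+6\log_2(2t)}{\sqrt t}.
\end{align*}
\end{thm}

\begin{IEEEproof}
By Lemma \ref{lem:lock}a, Lemma \ref{lem:fast} applies. It gives the claim about $R(\mu(t))$. These values are summable, so convexity of $R$ gives $\viol(t)=O(1/t)$. Since $\phi$ is Lipschitz, so is $\psi$. Hence:
\[
\gap(t)=\psi(\overline\mu(t))\le\psi(\E[s(t)])+O(1/t)\le C/t.
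\]
This proves (a).

For (b), apply Lemma \ref{lem:sample}d with $\gamma=\gamma_k$ and use $e^{-k}\le1/\sqrt{m_k}$. For $\tau$ in frame $k$:
\[
\E[\Phi_k(q(\tau))]\ge\phi^*-\frac{L\sqrt{2d}+D(1+k)}{\sqrt{m_k}}.
\]
If $\tau<t$ then $1+k\le\log_2(2t)$. So \eqref{eq:fs} holds with $B=L\sqrt{2d}+D\log_2(2t)$. Let $\tilde h(t)=\frac1t\sum_{\tau<t}h(\tau)$. By \eqref{eq:safe} and \eqref{eq:sum}, $\|\tilde h(t)-s(t)\|_1\le\log_2(2t)\sqrt{32/t}$. Therefore:
\begin{equation}\label{eq:fh}
\E[f(\tilde h(t))]\ge\phi^*-\frac{8L\sqrt d+6(D+L)\log_2(2t)}{\sqrt t}.
\end{equation}
Since $\overline\mu(t)=\E[\tilde h(t)]$, Jensen's inequality gives the bound on the gap. Substituting \eqref{eq:safe} into \eqref{eq:dev} and using \eqref{eq:sum} gives the bound on $\dev_i(t)$.
\end{IEEEproof}

\begin{thm}\label{thm:exact}
Suppose $\phi$ is continuous and concave, and the exact rule is used.

(a) For every $\pi$ and every slot $t$, one has $\mu(t)\in\cP$. In particular, $\viol(t)=0$ for all $t\ge1$.

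(b) For every $\pi$, every $t\ge1$, and any applicable constant $A$ from Lemma \ref{lem:sample}:
\[
\gap(t)\le6(A+D)/\sqrt t,\qquad \dev_i(t)\le8\sqrt{d_i/t}.
\]

(c) For every nonempty $S\subseteq\Omega$ and Lebesgue almost every $\pi$ with support $S$, there is a constant $C$, depending on the game, $\phi$, and $\pi$, such that $\gap(t)\le C/t$ for all $t\ge1$.
\end{thm}

\begin{IEEEproof}
Here $h(t)=g(t)\in\cP$. Lemma \ref{lem:exchange} and convexity of $\cP$ give (a), and show that $\overline\mu(t)=\E[s(t)]$. Part (b) follows from Lemma \ref{lem:uniform} with $B=A+D$ and Jensen's inequality. Part (c) follows from Lemmas \ref{lem:lock}b and \ref{lem:fast}, since $\gap(t)=\psi(\E[s(t)])$.
\end{IEEEproof}

\subsection{Discussion}

Theorem \ref{thm:main}a gives convergence time $O(1/\epsilon)$ for all $\epsilon$ at once, with averages taken from slot 0. Its constant comes from compactness and may be large. Part (b) ensures that the convergence time is also at most of order $(d+\log^2(1/\epsilon))/\epsilon^2$ for fixed $L$ and $D$. Here $d$ is linear in $\max_i|\Omega_i|$ over the players, logarithmic in $N$, and independent of $|\Omega_0|$.

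The $1/t$ rates concern time average expectations. The square root bounds extend to the realized empirical pmf $\hat\mu(t)$ of the first $t$ event-action pairs. Applying \eqref{eq:max} to the martingale part of $\hat\mu(t)$ gives:
\[
\E[R_i(\hat\mu(t))]\le\dev_i(t)+\sqrt{2d_i/t},
\]
which plays the role of the queue bound in \cite[Theorem 1c]{neely}. Similarly, $\E\|U\hat\mu(t)-U\tilde h(t)\|_\infty\le14\sqrt{\log(2N)/t}$. Indeed, the first four slots contribute at most $4/t$, the later conditional means contribute at most $8\sqrt{\log(2N)/t}$ by Lemma \ref{lem:exchange}b, and the martingale part contributes at most $\sqrt{2\log(2N)/t}$. For Lipschitz $\phi$, this transfers \eqref{eq:fh}, and \eqref{eq:fs} under the exact rule, to $\E[f(\hat\mu(t))]$ at an extra cost of $14L\sqrt{\log(2N)/t}$.

The results count slots rather than arithmetic operations. The exact rule solves a convex program for each inequality of $\cP$, and the projected rule searches a list of faces. Both lists can be exponentially long. It is not shown here that a max-weight algorithm can match these rates.

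\section{Lower bounds from a simple example}

The following game is the judge example of \cite{kg}. The only event is $\omega_0\in\{0,1\}$, with $Pr[\omega_0=1]=p$. Player 1 chooses $\alpha_1\in\{0,1\}$ and earns $1\{\alpha_1=\omega_0\}$. Player 2 has one action and earns $1\{\alpha_1=1\}$. The fairness function is $\phi(u)=u_2$.

Write plans as $\mu[\omega_0,\alpha_1]$. The CCE constraints are $\mu[0,1]\le\mu[1,1]$ and $\mu[1,0]\le\mu[0,0]$. Hence $\phi^*=\min[2p,1]$. Also, $R(\mu)\ge\mu[0,1]-\mu[1,1]\ge f(\mu)-2p$ whenever $M\mu=\pi$.

\begin{thm}\label{thm:converse}
Fix any randomized algorithm for this game that is not given $p$.

(a) Suppose $\viol(t)\to0$ when $p=1/4$. Then for every $p\in[1/2,1)$ there is a $c>0$ such that $\gap(t)\ge c/t$ for all large $t$.

(b) For every $t\ge2$ there is a $p$ with $\max[\gap(t),\viol(t)]>1/(8\sqrt t)$.

(c) Suppose $t\ge3$ and $\viol(t)=0$ for every $p$. Then $\gap(t)\ge e^{-2}/\sqrt{t(1+\log t)}$ at $p=1/2$.
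\end{thm}

\begin{IEEEproof}
Let $W\in[0,1]$ be the expected fraction of the first $t$ slots with suggestion 0, given the first $t$ events. This function of the events does not depend on $p$. Put $a_t(p)=\E_p[W]$. For $p\ge1/2$ one has $\gap(t)=a_t(p)$. For $p\le1/2$:
\begin{equation}\label{eq:a}
1-2p-\viol(t)\le a_t(p)=1-2p+\gap(t).
\end{equation}

(a) By \eqref{eq:a}, $a_T(1/4)>0$ for some $T$. Every event sequence has positive probability when $p\in(0,1)$, so $a_T(p)>0$ for all such $p$. The claim follows because $ta_t(p)$ is nondecreasing in $t$.

For the other parts, let $y\in(0,1)$ and $p_1=(1-y)/2$. Let $\Lambda$ be the likelihood ratio of the first $t$ events under $p_1$ relative to $1/2$. Under $p=1/2$, it is a product of $t$ independent factors, each equally likely to be $1+y$ or $1-y$. Further, $a_t(p_1)=\E_{1/2}[W\Lambda]$.

(b) Take $y=1/\sqrt t$ and $p_2=(1-y)^2/(2+2y^2)$. Then $0\le1-2p_2\le2y$, and $\Lambda^2/(1+y^2)^t$ is the likelihood ratio for $p_2$. The Cauchy--Schwarz inequality gives:
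\[
a_t(p_1)^2\le\E_{1/2}[W]\,\E_{1/2}[W\Lambda^2]\le e\,a_t(1/2)\,a_t(p_2).
\]
Suppose the gap and violation are at most $y/8$ at each of $1/2,p_1,p_2$. Then \eqref{eq:a} gives $(7y/8)^2\le e(y/8)(17y/8)$. This says $49\le17e$, which is false.

(c) Take $n=1+\log t$ and $y=1/\sqrt{nt}$. Then $\E_{1/2}[\Lambda^n]\le\cosh(ny)^t\le e^{n/2}$. By \eqref{eq:a}, H\"older's inequality, and $W\le1$:
\[
y\le a_t(p_1)\le a_t(1/2)^{1-1/n}e^{1/2}.
\]
Thus $a_t(1/2)\ge(ent)^{-(1+1/\log t)/2}$. Since $ent\le t^3$, this is at least $e^{-2}/\sqrt{nt}$.
\end{IEEEproof}

Part (a) is in the spirit of the $\Omega(1/\epsilon)$ converse of \cite{run}. It shows that the order $1/t$ in Theorems \ref{thm:main}a and \ref{thm:exact}c cannot be improved. Part (b) shows that, as bounds uniform in $\pi$, Theorem \ref{thm:main}b is within a logarithm of the best order in $t$, and Theorem \ref{thm:exact}b attains that order for Lipschitz $\phi$. Part (c) shows that no algorithm combines Theorem \ref{thm:main}a with Theorem \ref{thm:exact}a.

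\section{Conclusions}

In a finite repeated game with i.i.d.\ events and a piecewise smooth concave fairness function, time average expectations can approach the best CCE at rate $1/t$ for every event distribution. For general continuous concave fairness, the distribution of play can be an exact CCE on every slot, with the same rate for almost every event distribution. In both cases the average gain from history-dependent deviations vanishes at an explicit rate. Open problems include attaining these rates with little computation per slot and finding explicit bounds on the constant in the $1/t$ rate.

\section*{Appendix A --- Proof of Lemma \ref{lem:sample}}

(a) For $\omega$ in the support of $\pi$, put $Z_\omega=1-q[\omega]/\pi[\omega]$, and let $Z=\max_\omega Z_\omega\in[0,1]$. Then $q=(1-Z)\pi+Zp$ for some pmf $p$. Concavity gives $F(q)\ge\phi^*-DZ$. The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ implies $\E[e^{xZ_\omega}]\le\exp(x^2/(2m\pi[\omega]))$ for $x\ge0$. Now apply \eqref{eq:max}.

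For the other parts, let $X^*$ be a policy for which $\pi X^*$ is optimal. Outside part (c), put $X'=X^*$. Let $\cC$ consist of the members of all sets $\cC_i$ and the functions $\pm\hat u_i$. Then $2|\cC|\le8N\max_i|\cA_i|^{|\Omega_i|}\le e^d$. Define:
\[
\zeta=\max_{c\in\cC}\ \max_{X\in\{X^*,X'\}}\ip{c}{(q-\pi)X}\ge0.
\]
By \eqref{eq:max} and Hoeffding's inequality, $\E[\zeta]\le\sqrt{2d/m}$ and $Pr[\zeta>\gamma]\le e^{d-m\gamma^2/2}$. The plan $qX^*$ shows that:
\begin{equation}\label{eq:zeta}
F^\zeta(q)\ge\phi^*-L\zeta.
\end{equation}

(b) Hoffman's bound \cite{hoffman} states that the distance from a point to the nonempty solution set of a finite linear system is at most a constant times its largest violation. The constant depends only on the coefficient matrix. Apply it to the system $\mu'\in\cP$, $M\mu'=p$, which is feasible for every pmf $p$. It yields an $H$ such that every plan $\mu$ has a $\mu'\in\cP$ with $M\mu'=M\mu$ and $\|U\mu'-U\mu\|_\infty\le HR(\mu)$. Thus $F^\gamma\le F+LH\gamma$. With \eqref{eq:zeta}, $F(q)\ge\phi^*-L(1+H)\zeta$. Take expectations.

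(c) If $\zeta\le\kappa$, put $X=(1-\zeta/\kappa)X^*+(\zeta/\kappa)X'$. Then $\ip{c_{i,b}}{qX}\le\ip{c_{i,b}}{\pi X}+\zeta\le0$ for all $i,b$. Hence $F(q)\ge f(qX)\ge\phi^*-(L+D/\kappa)\zeta$. If $\zeta>\kappa$, the same lower bound follows from $F(q)\ge\phi^*-D$. Take expectations.

(d) Use \eqref{eq:zeta} when $\zeta\le\gamma$, and use $F^\gamma(q)\ge\phi^*-D$ otherwise. \hfill$\blacksquare$

\section*{Appendix B --- Proof of Lemma \ref{lem:lock}}

Both parts use the following fact. Each coordinate is nonnegative on a polytope $\Gamma\subseteq\cP$, so it either vanishes on $\Gamma$ or is positive on $\ri\Gamma$. Under (R1), some point of $\ri\Gamma$ has marginal $\pi$. It follows that $M\Gamma\subseteq\Delta$, and that for each $\omega\in S$ some coordinate $(\omega,\alpha)$ is positive on $\ri\Gamma$.

\begin{IEEEproof}[Proof of (a)]
\emph{Regularity.} The listed faces cover $\cP$. Let $\Gamma$ be the first one that contains an optimal plan $\mu^*$. Its nonempty proper faces come earlier in the list, so they contain no optimal plan. This gives (R1).

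The map $M$ sends the linear space $\aff\Gamma-\mu^*$ onto $\aff(M\Gamma)-\pi$. Let $T$ be a linear right inverse, and put $\nu_p=\mu^*+T(p-\pi)$. For $p\in\aff(M\Gamma)$ near $\pi$, one has $\nu_p\in\Gamma$ and $M\nu_p=p$. Since $U\Gamma$ lies in one piece, $f$ agrees on $\Gamma$ with a $C^2$ function. Taylor expansion of $f(\nu_p)$ gives (R2).

\emph{Identification.} The finite concave function $F$ is Lipschitz on $\Delta$ near the relative interior point $\pi$. Also, $\gamma_k=O(r_k)$ and $r_k=o(\delta_k)$. By Lemma \ref{lem:sample}b, uniformly over typical $q$:
\begin{equation}\label{eq:target}
\Phi_k(q)=\phi^*-D\delta_k+O(r_k).
\end{equation}
So $\mu^*$ passes the test in step 1 for large $k$. On any earlier face, the continuous function $\max[\|M\mu-\pi\|,\phi^*-f(\mu)]$ is positive, and hence bounded away from zero. Since $\delta_k\to0$, these finitely many faces fail the test for large $k$. Thus step 1 selects $\Gamma$.

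\emph{Locking.} Now $q'=\Pi q$. The vector $q-q'$ is the component of $q-\pi$ orthogonal to $\aff(M\Gamma)-\pi$. Hence $\chi=Y(q-\pi)$ for a fixed linear map $Y$, and $\|\chi\|_1=O(r_k)$. This is at most $\delta_k$ for large $k$.

Fix a compact $K\subseteq\ri\Gamma$. Enlarge it, within $\ri\Gamma$, to contain a closed neighborhood of $\mu^*$ in $\aff\Gamma$. Both $q$ and $q'$ vanish outside $S$. So $\chi$ is supported on coordinates that are positive on $\ri\Gamma$, and these are bounded away from zero on $K$. For large $k$, every $g'\in K$ therefore satisfies $g'+\chi\ge0$. Thus every $g'\in K$ with $Mg'=q'$ is feasible in step 3.

For large $k$, one such point is $\nu_{q'}$. It has $f(\nu_{q'})\ge\phi^*-O(r_k)\ge\Phi_k(q)$ by \eqref{eq:target}. By concavity, the maximizer in step 3 satisfies \eqref{eq:progress} for every $s$. So the fallback is not used, and (L1)--(L2) hold.
\end{IEEEproof}

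\begin{IEEEproof}[Proof of (b)]
Fix $S$. Interiors, boundaries, and measure are taken in $\aff\Delta$. For each face $\Gamma'$ of $\cP$, the function $F_{\Gamma'}$ is finite and concave on the polytope $M\Gamma'\cap\Delta$, and is $-\infty$ on the rest of $\Delta$. Alexandrov's theorem \cite{eg} states that a finite concave function on an open convex set has a second-order Taylor expansion at almost every point. For each face, discard the boundary of $M\Gamma'\cap\Delta$ and the interior points where $F_{\Gamma'}$ has no such expansion. This removes a null set. Fix any remaining $\pi$ with support $S$.

\emph{Identification.} Each face $\Gamma'$ falls into one of two cases.
\begin{itemize}
\item Suppose $F_{\Gamma'}(\pi)=\phi^*$. Then $F-F_{\Gamma'}$ is nonnegative, vanishes at $\pi$, and has a second-order expansion there. Its linear term must vanish. For typical $q$ it is therefore $O(r_k^2)=o(1/\sqrt{m_k})$.
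\item Suppose $F_{\Gamma'}(\pi)<\phi^*$. Then $F_{\Gamma'}$ is either continuous at $\pi$ or equal to $-\infty$ near $\pi$. So $F-F_{\Gamma'}$ is bounded away from zero near $\pi$.
\end{itemize}
Consequently, for large $k$ and typical $q$, the test $F_{\Gamma'}(q)\ge\Phi_k(q)$ succeeds exactly when $\Gamma'$ contains an optimal plan. Step 1 then always ends at the same face $\Gamma$, and this face contains an optimal plan.

\emph{Regularity and locking.} If index $j$ was rejected in step 1, then no optimal plan in $\Gamma$ has $\ip{c_j}{\mu}=0$. So every optimal plan in $\Gamma$ strictly satisfies all inequalities that were not turned into equalities. This gives (R1), and hence $M\Gamma\subseteq\Delta$. The point $\pi$ is interior to $M\Gamma$, so $\aff(M\Gamma)=\aff\Delta$, and the expansion of $F_\Gamma$ gives (R2). Finally, $\Pi q=q$ for typical $q$. Step 2 then gives (L1)--(L2) with $Y=0$.
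\end{IEEEproof}

\end{document}
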